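# Neurosurgeon without Foresight: Near-Minimax Online Learning on Every Stream in a Changing Environment

Claude

*Autonomous unpublished manuscript*

## Abstract

A mobile device that splits a deep neural network with an edge server learns about its environment only when it offloads, and a wrong decision costs more on some video frames than on others. When to explore therefore seems to depend on frames that have not yet arrived. We prove that this dependence almost disappears once the environment can change twice. In our model every frame has its own decisions, costs and feedback. These are governed by one of $N$ hidden regimes, which an adaptive adversary may change $S$ times in $T$ frames. We give an online policy, $\lambda$ANS, with the following guarantee for any given $S\ge2$: on **every** stream, its regret is within a factor $O(\log NT)$ of the minimax regret of a learner that sees the whole stream in advance. No linearity, observability or distributional assumption is needed. The factor is optimal up to $\log\log T$, and for $S\le1$ no polylogarithmic factor is possible. The proof also determines the minimax regret of every stream, up to the same factor, from problems with a single change. For the $d$-dimensional linear delay model of Autodidactic Neurosurgeon, the factor is $O(d\log T)$.

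## 1 Introduction

Collaborative deep inference runs the first layers of a deep neural network (DNN) on a mobile device and the remaining layers on an edge server [2]. The best partition point depends on the uplink rate and the server load, which the device cannot see. Zhang, Chen and Xu [1] proposed Autodidactic Neurosurgeon (ANS), which learns the partition point from delay feedback.

Their work brings three difficulties together. The environment changes, on-device processing returns no feedback, and key frames matter more than other frames. Their algorithm, $\mu$LinUCB, offloads on a fixed schedule of forced samples and shrinks its exploration bonus on key frames. Its $\tilde O(T^{3/4})$ regret bound concerns a fixed environment and counts all frames equally. Tracking and the service given to key frames are evaluated experimentally.

This leaves open the question behind the design: **how well can any learner do on a given stream of frames, and can it do so without knowing the stream in advance?**

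### 1.1 Numerical Insights

Consider a *two-regime network*, which is either slow or fast. Local processing is right when it is slow, and offloading is right when it is fast. A wrong decision on frame $t$ costs the weight $w_t$ of that frame. Offloading reveals the regime, and local processing reveals nothing.

Fix a set $\mathcal F$ of forced samples. Offload if the frame is in $\mathcal F$, or if the previous frame was offloaded and reported a fast network. Let $\mathrm{gap}(\mathcal F)$ be the largest weight of a run of consecutive frames outside $\mathcal F$. With $S$ changes, the regret is at most

$$\sum_{t\in\mathcal F}w_t+(S+1)\,\mathrm{gap}(\mathcal F).\tag{1}$$

Indeed, outside $\mathcal F$, a slow stretch can contain a mistake only on its first frame, and a fast stretch only before its first forced sample.

Take $10^6$ frames and $S=3$. Give even frames weight $1$ and odd frames weight $10^{-4}$. Sampling frames $1,9,17,\dots$ guarantees regret below $29$. The same schedule shifted by one frame has regret $125{,}000$ in a slow network. A good schedule must fit the stream.

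### 1.2 Why Might Foresight Matter?

**Cheap Information Expires**: A device that declines to explore on a light frame may never see another. A device that accepts may find that the next frame was free.

**Information Serves Other Frames**: A measurement can be useless now and decisive later. For this reason, the contextual information-directed methods of [6, 7] use the distribution of future contexts. Hao, Lattimore and Qin [6] show that the version which ignores it can lose a polynomial factor.

In a fixed environment these obstacles defeat every online policy, as we show in Section 4. Changes remove them. Whatever a learner finds out in advance, the environment can invalidate just before it is used. The remaining purpose of information is to end a run of mistakes that may already have begun, and the cost of that run can be computed from past frames.

### 1.3 Our Contribution

(1) We give one online policy whose regret on every stream is within $O(\log NT)$ of the minimax regret for that stream with full foresight, for $S\ge2$ (Theorem 1). The model includes weighted and contextual bandits, frame-dependent noise, and partial monitoring.

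(2) We characterize that minimax regret. Up to the same factor, it is the largest sum of one-change minimax regrets over $S$ disjoint intervals.

(3) We obtain the factor $O(d\log T)$ for the delay model of ANS, for every DNN and every sequence of frame weights (Corollary 1).

(4) We show that the factor is nearly optimal. It becomes polynomial or infinite if $S\le1$, if $S$ is not given, or if the benchmark is expected regret against oblivious environments (Theorem 2).

## 2 System Architecture

We first recall the partition model, and then describe the general model in which the results are proved.

### 2.1 Deep Neural Network Partition

In [1], partition point $p$ has a known front-end delay and a known feature vector in $\mathbb R^d$. We let both depend on the frame, and write them as $d^{\mathtt f}_{t,p}$ and $x_{t,p}$. Choosing $p$ reveals the offloading delay $\theta_t^\top x_{t,p}$ plus Gaussian noise, where $\theta_t$ is unknown. On-device processing has feature vector zero.

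As in opportunistic bandits [4, 5], a weight $w_t\ge0$ is shown before the decision. The regret of $p$ is

$$c_t(p,\theta)=w_t\Big[d^{\mathtt f}_{t,p}+\theta^\top x_{t,p}-\min_{p'}\big(d^{\mathtt f}_{t,p'}+\theta^\top x_{t,p'}\big)\Big].\tag{2}$$

### 2.2 General Streams

**Frames.** Let $\mathcal M$ be a known set of $N\ge2$ regimes. A *stream* is an arbitrary fixed sequence of $T\ge2$ frames. Frame $t$ consists of:

- a finite decision set $\mathcal P_t$;
- a cost $c_t(p,m)\in[0,\infty)$ for each decision $p$ and regime $m$;
- a feedback distribution $F_t(p,m)$, with density $f_t(y\mid p,m)$ relative to a common measure.

For distributions $q$ on $\mathcal P_t$ and $\pi$ on $\mathcal M$, we write $c_t(q,m)$ and $c_t(q,\pi)$ for the average costs.

**Interaction.** The environment picks a regime $m_t$. The learner sees frame $t$, chooses a distribution $q_t$, draws $p_t\sim q_t$, and observes $y_t\sim F_t(p_t,m_t)$. It does not observe the cost. Its regret is

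$$R(T)=\mathbb E\sum_{t=1}^T c_t(p_t,m_t).$$

With the costs (2), this is weighted dynamic regret.

**Changes.** The environment is *reactive*. It knows the stream and the policy, and it may choose $m_t$ using all earlier decisions and feedback, as when server load responds to offloading. It has budget $S$ if on every run $m_t\ne m_{t-1}$ for at most $S$ frames.

### 2.3 The Clairvoyant Benchmark

A policy maps past decisions and feedback measurably to $q_t$. It is *online* if $q_t$ depends on the stream only through frames $1,\dots,t$. It may know $S$ and $T$. A *clairvoyant* policy may depend on the entire stream. For the given stream, define

$$V(S)=\inf_{\text{clairvoyant policies}}\ \sup_{\text{environments with budget }S}R(T).$$

For an interval $J$ of frames, let $v(J)$ be the value $V(1)$ of the stream consisting of $J$ alone. In particular,

$$v_t:=v(\{t\})=\min_q\max_m c_t(q,m).$$

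Finally, let $U(S)$ be the maximum of $\sum_j v(J_j)$ over all families of at most $S$ disjoint intervals.

## 3 Neurosurgeon without Foresight

Let $h(Q,Q')=1-\int\sqrt{dQ\,dQ'}$ be the squared Hellinger distance. We measure the information in a decision by how well it separates two regimes drawn from $\pi$:

$$I_t(q,\pi)=\sum_p q(p)\sum_{m,m'}\pi(m)\pi(m')\,h\big(F_t(p,m),F_t(p,m')\big).$$

### 3.1 Existing Approaches and Their Limitations

**Limitation #1**: A fixed schedule ignores the cost of sampling. The recommended version of $\mu$LinUCB is forced to offload once every $T^{1/4}$ frames. In the two-regime network, give those frames weight $1$ and all others weight $0$. Its regret in a slow network is then of order $T^{3/4}$, while (1) gives $V(S)\le S+1$.

**Limitation #2**: Analyses in the style of [8, 9] set a price $\lambda$ on information. They bound regret by $\lambda$ times an estimation term, plus a sum of worst-case one-frame coefficients such as

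$$\max_\pi\min_q\,[c_t(q,\pi)-\lambda I_t(q,\pi)].$$

This gives a key frame no credit for what its neighbors reveal. Let the weights in the two-regime network alternate between $0$ and $1$. For $\lambda\ge1$, taking $\pi(\text{fast})=1/(4\lambda)$ shows that each key frame has coefficient at least $1/(4\lambda)$. A bound of this form is therefore $\Omega(\sqrt T)$, although $V(2)\le3$.

### 3.2 $\lambda$ANS

The policy keeps a price $\lambda$ and a distribution $\pi_t$ on the regimes.

**Mitigation #1**: It buys information when the current frame offers it cheaply enough:

$$q_t\in\arg\min_q\Big\{c_t(q,\pi_t)-\tfrac{\lambda}{8}I_t(q,\pi_t)\ :\ c_t(q,m)\le\lambda\text{ for all }m\Big\}.\tag{3}$$

**Mitigation #2**: It raises the weight of each regime according to the regret it would just have suffered in that regime:

$$\tilde\pi_t(m)\propto\pi_t(m)\Big(1+\frac{c_t(q_t,m)}{\lambda}\Big)\sqrt{f_t(y_t\mid p_t,m)},\qquad \pi_t^+(m)=\Big(1-\frac1T\Big)\tilde\pi_t(m)+\frac1{NT}.\tag{4}$$

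Forced sampling emerges from these two rules. In the two-regime network, while the device stays local, the odds of the fast regime grow by a factor of about $1+w_t/\lambda$ per frame. While those odds are small, (3) offloads when $w_t$ is below about $\lambda\pi_t(\text{fast})/4$. Thus the device first accepts only very light frames for sampling, and accepts heavier ones as its possible losses accumulate.

**Algorithm 1: $\lambda$ANS**

1. Set $L=S\ln(eNT)$, $\lambda=0$ and $X=0$. Let $\pi$ be uniform.
2. For each frame $t=1,\dots,T$:
   - Compute $v_t$, and write $\pi_t=\pi$.
   - If $v_t\ge\lambda$ (a *heavy* frame), play a distribution attaining $v_t$ and add $v_t$ to $X$.
   - Otherwise (a *regular* frame), play (3), add $c_t(q_t,\pi_t)$ to $X$, and set $\pi\gets\pi_t^+$.
   - If $X>30L\lambda$, start a new *phase*: set $\lambda\gets X/(15L)$, then reset $X$ to $0$ and $\pi$ to uniform.

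**Theoretical Performance Guarantee.**

**Theorem 1.** *There is an absolute constant $C_0$ such that, for every stream, every $S\ge1$ and every reactive environment with budget $S$, the regret of $\lambda$ANS satisfies*

$$R(T)\le C_0\ln(eNT)\,U(S).$$

*If $S\ge2$, then $U(S)\le3V(S)$. Consequently,*

$$R(T)\le3C_0\ln(eNT)\,V(S)\qquad\text{and}\qquad \tfrac13U(S)\le V(S)\le C_0\ln(eNT)\,U(S).$$

*Proof.* See Appendix A. ∎

There is no additive term, and the scale of the costs need not be known. On both streams of Section 3.1, the theorem gives regret $O(S\log T)$. We have not optimized the constant; the proof gives $C_0<4\cdot10^5$.

The proof uses a potential that measures the remaining regret of the best clairvoyant policy, averaged under the *online* policy's weights. The regret is first passed through a bounded concave function. Concavity limits the value of any observation to a multiple of its Hellinger information. The threat of one further change keeps the regret under each fixed regime in the range where this function is nearly linear. Together, these facts let the one-frame rule (3) keep pace with any plan for the future.

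**Handling Continuous Parameters.**

**Corollary 1.** *In the model (2), suppose that $\theta_t$ lies in a known set $\Theta$ of vectors of norm at most $C_\theta$. Suppose also that $\|x_{t,p}\|_2\le C_x$ and $w_t\in[0,1]$, and that the noise has known standard deviation $\sigma_{t,p}\ge\sigma_0$, where $0<\sigma_0\le1$. Let $V_\Theta(S)$ be the clairvoyant minimax regret over $\Theta$. For $S\ge2$, $\lambda$ANS on a finite subset of $\Theta$ achieves*

$$R(T)\le3C_0\Big[\ln(eT)+d\ln\Big(1+\frac{4C_\theta C_xT}{\sigma_0}\Big)\Big]V_\Theta(S)+1.$$

The proof is at the end of Appendix A.

**Comparison with Oblivious Environments.** An *oblivious* environment fixes its regime sequence in advance. High-confidence guarantees against such environments also bound our benchmark.

Suppose that $c_t\le1$. Suppose some clairvoyant policy has total cost at most $r$ with probability at least $1-\delta$ on every fixed sequence with at most $S$ changes, where $\delta=(NT)^{-S-1}$. Then $V(S)\le r+1$.

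To see this, fix such a sequence. The probability that a reactive environment produces it and the cost exceeds $r$ is at most the failure probability on that fixed sequence. There are at most $N(NT)^S$ sequences, so the cost exceeds $r$ with probability at most $1/T$.

**Complexity Analysis.** Each frame needs $O(N^2|\mathcal P_t|)$ Hellinger distances, which have closed forms for Gaussian feedback. It also needs two linear programs with $O(|\mathcal P_t|)$ variables and $O(N+|\mathcal P_t|)$ constraints. Only $O(N)$ numbers are kept between frames, and $U$ and $V$ are never computed. In Corollary 1, $N$ is exponential in $d$, so the policy is much more expensive than $\mu$LinUCB.

## 4 Impossibility Results

Call a policy *$\rho$-competitive* if its worst-case regret on every stream is at most $\rho V(S)$. The following bounds hold for all randomized online policies.

**Theorem 2.**

(a) *For $S=2$, $N=2^n$ and $T=n$, we have $\rho\ge n/6$.*

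(b) *For $S=2$, $k\ge2$ and $T\ge(2k+1)k^{2k}$, we have $\rho\ge k/20$, already in the two-regime network.*

(c) *For $S=0$, no finite $\rho$ is possible. For $S=1$, $N=2k+1$ and $T=2k^2+1$, we have $\rho\ge k/24$.*

(d) *Suppose both the policy and the benchmark are evaluated by expected regret against oblivious environments. For $S=2$, $N=r^2$ and $T=r-1$, with $r$ an odd prime, we have $\rho\ge\sqrt N/48$.*

(e) *For $N=2$ and $T=2n$, a single policy that is $\rho$-competitive for both $S=2$ and $S=T$ has $\rho\ge\sqrt n/3$.*

*Proof.* See Appendix B. ∎

We may duplicate regimes and add frames of zero cost. Hence, for $S=2$ and $T\ge\log_2N$, the best competitive ratio lies between

$$\Omega\Big(\log N+\frac{\log T}{\log\log T}\Big)\quad\text{and}\quad O(\log N+\log T).$$

Part (c) shows that two changes are the exact threshold for this behavior.

## 5 Related Work

**Deep Neural Network Partition.** Neurosurgeon [2] chooses partitions from offline profiles. ANS [1] learns them online, and CANS [3] extends this to cooperating devices. Our question comes from the combination of key frames, changes and a feedback-free decision in [1].

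**Opportunistic and Non-stationary Bandits.** AdaUCB [4] and AdaLinUCB [5] move exploration to cheap rounds in a fixed environment. Work on changing environments [15–19] obtains optimal or nearly optimal rates for many problem classes. Those rates are worst cases over a class and can be polynomially larger than the value of a particular stream. Several of these algorithms do not need $S$. Theorem 2(e) rules this out for our benchmark, and a related obstruction for bandits appears in [20].

**Information-Directed Exploration.** Rule (3) is a constrained, additive form of information-directed sampling [10], related to the decision-estimation coefficient [8]. The closest algorithm is the regularized optimistic method of Neu, Papini and Schwartz [9], which uses the tempered and tilted posterior of [11]. Their posterior is tilted by a model's optimal value, whereas ours is tilted by the regret suffered in that model. The methods of [6, 7] use a context distribution, and [21] seeks information about future optimal arms under a Bayesian model. We know of no earlier policy for general feedback that is competitive with the minimax value of each individual stream.

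**Competitive Analysis.** Without feedback or changes, our model is online generalized load balancing [13, 22]. Exponential cost weights and doubling are standard there, and Theorem 2(a) adapts the construction of Azar, Naor and Rom [14]. The uniform mixing in (4) is fixed share [12]. Using an offline value as a potential recalls work functions [23]. The main new step here is Lemma 5, which compares the online rule with an offline policy that must itself learn.

## 6 Conclusions

Once a learner must withstand two reactive changes, advance knowledge of the frames is worth only a logarithmic factor. One rule then schedules samples, protects key frames and tracks the environment nearly as well as any policy designed for the particular stream. Three questions remain open: closing the $\log\log T$ gap, handling gradual drift, and obtaining Corollary 1 in time polynomial in $d$.

## A Proof of Theorem 1

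**Lemma 1** (Lower bound). *For $S\ge2$, we have $U(S)\le3V(S)$.*

*Proof.* From a family attaining $U(S)$, keep the $\lfloor S/2\rfloor$ intervals of largest value, or all of them if there are fewer. Their values sum to at least $U(S)/3$.

Fix a clairvoyant policy. At the start of a kept interval $J$, its continuation given the history is a policy for $J$. The environment plays a best response with one change, which exists by backward induction. The conditional expected cost on $J$ is then at least $v(J)$.

Each interval uses at most two changes, one on entry and one inside. Costs on all other frames are nonnegative. ∎

We prove the upper bound in a slightly stronger form, which Corollary 1 needs. Along with $m_t$, the environment may choose the actual feedback distributions $G_t(p)$, with densities $g_t(y\mid p)$, subject to

$$\mathrm{KL}\big(G_t(p)\,\|\,F_t(p,m_t)\big)\le1/T\quad\text{for all }p.\tag{5}$$

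Theorem 1 is the case $G_t(p)=F_t(p,m_t)$. The definitions of $v$ and $U$ are unchanged.

Fix a phase with price $\lambda>0$, and condition on the history at its start. Through Lemma 6, $\sum_t$ ranges over the regular frames of this phase. Let $\mathbb E_t$ condition on everything before $p_t$ is drawn, including $m_t$ and $G_t$. This information determines whether $t$ belongs to the sum. Define

$$\bar c_t=c_t(q_t,\pi_t),\qquad h_t(m)=\sum_pq_t(p)\,h\big(F_t(p,m),G_t(p)\big),\qquad D_t=\sum_m\pi_t(m)h_t(m),$$

$$\ell_t(m)=\sqrt{\frac{f_t(y_t\mid p_t,m)}{g_t(y_t\mid p_t)}},\qquad Z_t=\sum_m\pi_t(m)\Big(1+\frac{c_t(q_t,m)}\lambda\Big)\ell_t(m).$$

By (5), $\ell_t(m_t)>0$ almost surely, so $Z_t>0$. Integrating over the decision and the feedback gives

$$\mathbb E_t\ell_t(m)=1-h_t(m),\qquad \mathbb E_t\ell_t(m)^2\le1,\qquad \mathbb E_tZ_t\le1+\bar c_t/\lambda-D_t.\tag{6}$$

For independent copies $\xi,\xi'$ of a random vector and any fixed vector $u$, we have $\mathbb E\|\xi-\xi'\|^2\le2\mathbb E\|\xi-u\|^2$. Applied to square roots of densities, this gives

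$$I_t(q_t,\pi_t)\le2D_t.\tag{7}$$

**Lemma 2** (Estimation bound).

$$\mathbb E\sum_t\Big[\tfrac12c_t(q_t,m_t)+\lambda D_t\Big]\le2L\lambda+\mathbb E\sum_t\bar c_t.$$

*Proof.* By (4),

$$\ln\frac{\tilde\pi_t(m_t)}{\pi_t(m_t)}=\ln\Big(1+\frac{c_t(q_t,m_t)}\lambda\Big)+\ln\ell_t(m_t)-\ln Z_t.\tag{8}$$

Let $t<t'$ be consecutive regular frames of the phase. The ratio $\tilde\pi_t(m_t)/\pi_{t'}(m_{t'})$ is at most $T/(T-1)$ if $m_t=m_{t'}$, and at most $NT$ otherwise. The second case occurs at most $S$ times. The phase starts from the uniform distribution, so the left sides of (8) sum to at most $\ln N+S\ln(NT)+1$.

On the right side, use $\ln(1+x)\ge x/2$ for $x\in[0,1]$, which applies by the constraint in (3). Also use $\ln Z_t\le Z_t-1$ with (6), and $\mathbb E_t\ln\ell_t(m_t)\ge-1/T$ from (5). The conditional expectation of the right side is at least

$$\frac{c_t(q_t,m_t)}{2\lambda}+D_t-\frac{\bar c_t}\lambda-\frac1T.$$

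The claim follows because $\ln N+S\ln(NT)+2\le2L$. ∎

**Lemma 3** (Drift of the weights). *For a regular frame $t$ and any $u:\mathcal M\to[0,b]$,*

$$\mathbb E_t\langle\pi_t^+,u\rangle\le\langle\pi_t,u\rangle+b\big(3D_t+\bar c_t/\lambda+1/T\big).$$

*Proof.* Fix $m$, and write $\ell=\ell_t(m)$ and $Z=Z_t$. Since $\ell=(\ell/Z)^{1/3}Z^{1/3}(\ell^2)^{1/3}$, Hölder's inequality and (6) give

$$(1-h_t(m))^3\le\mathbb E_t[\ell/Z]\;\mathbb E_t[Z]\;\mathbb E_t[\ell^2]\le\mathbb E_t[\ell/Z]\,(1+\bar c_t/\lambda).$$

By (4), $\pi_t^+(m)\ge(1-1/T)\pi_t(m)\ell/Z$. Therefore

$$\pi_t(m)-\mathbb E_t\pi_t^+(m)\le\pi_t(m)\big(3h_t(m)+\bar c_t/\lambda+1/T\big).$$

Multiply by $b-u(m)\in[0,b]$ and sum over $m$. ∎

Next we construct the potential. Put

$$\kappa=\lambda/128,\qquad\phi(x)=\frac{\kappa x}{\kappa+x}\quad(x\ge0).$$

The function $\phi$ is increasing and bounded by $\kappa$. It satisfies $\phi(\kappa)=\kappa/2$, and $\phi'\ge1/4$ on $[0,\kappa]$. The next lemma is a form of the standard variational description of Hellinger distance.

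**Lemma 4** (Change of measure). *For probability measures $Q,Q'$ and a bounded random variable $\xi\ge0$,*

$$\phi(\mathbb E_Q\xi)\ge\mathbb E_{Q'}\phi(\xi)-2\kappa\,h(Q,Q').$$

*Proof.* We have $\phi(x)=\min_a[a^2x+\kappa(1-a)^2]$, with minimizer $\kappa/(\kappa+x)$. Let $a\in(0,1]$ be the minimizer for $x=\mathbb E_Q\xi$. Let $z$ be the square root of the density of $Q$ divided by that of $Q'$, which is defined $Q'$-almost surely. Then

$$\begin{aligned}\mathbb E_{Q'}\phi(\xi)&\le\mathbb E_{Q'}\big[a^2z^2\xi+\kappa(1-az)^2\big]\\&\le a^2\,\mathbb E_Q\xi+\kappa\big(1-2a(1-h(Q,Q'))+a^2\big)\\&=\phi(\mathbb E_Q\xi)+2\kappa a\,h(Q,Q').\qquad∎\end{aligned}$$

Call an interval $[s,e]$ *calm* if $v([t,e])\le\kappa/4$ for every $t\in[s,e]$. Its frames satisfy $v_t\le v([t,e])<\lambda$, so they are regular at price $\lambda$.

Fix a calm interval. For a clairvoyant policy $B$ on $[t,e]$, define two quantities using the feedback distributions $F$:

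- $C_B(m)$ is its expected cost if the regime is always $m$.
- $A_B(m)$ is its largest expected cost if the regime before frame $t$ is $m$ and may be changed once, reactively, just before any of the frames $t,\dots,e$.

The change may be made immediately, so

$$A_B(m)\ge C_B(m')\quad\text{for all }m,m'.\tag{9}$$

Also, $\inf_B\max_mA_B(m)=v([t,e])$. Define

$$\Psi_t(\pi)=\inf_B\sum_m\pi(m)\big[\phi(A_B(m))+\phi(C_B(m))\big],\qquad\Psi_{e+1}=0.$$

By (9) and calmness,

$$0\le\Psi_t(\pi)\le2\phi(\kappa/4)<\kappa/2.\tag{10}$$

**Lemma 5** (One-step comparison). *If frame $t$ of the phase lies in the calm interval $[s,e]$, then*

$$\bar c_t-\tfrac\lambda8I_t(q_t,\pi_t)\le4\big[\Psi_t(\pi_t)-\Psi_{t+1}(\pi_t)\big].$$

*Proof.* Write $\pi=\pi_t$. Choose $B$ within $\varepsilon$ of the infimum defining $\Psi_t(\pi)$. By (10), its objective is below $\kappa/2$ when $\varepsilon$ is small.

Some $m_0$ then has $\phi(A_B(m_0))<\kappa/2$, so $A_B(m_0)<\kappa$. By (9),

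$$C_B(m)<\kappa\quad\text{for every }m.\tag{11}$$

Let $q$ be the first decision distribution of $B$. Since $c_t(q,m)\le C_B(m)<\lambda$ for all $m$, this $q$ is feasible in (3).

Let $Q_m$ be the law of $(p,y)$ when $p\sim q$ and $y\sim F_t(p,m)$. Let $B'$ be the continuation of $B$ after $(p,y)$. If $t=e$, it is the empty policy, with zero costs. Conditioning on the first frame gives

$$C_B(m)=c_t(q,m)+\mathbb E_{Q_m}C_{B'}(m),\qquad A_B(m)\ge\mathbb E_{Q_m}A_{B'}(m).$$

The inequality holds because the environment may save its change for later.

For any $m'$, use (11), the bound $\phi'\ge1/4$ on $[0,\kappa]$, and Lemma 4 to get

$$\phi(C_B(m))\ge\tfrac14c_t(q,m)+\mathbb E_{Q_{m'}}\phi(C_{B'}(m))-2\kappa\,h(Q_m,Q_{m'}).$$

Monotonicity of $\phi$ and Lemma 4 likewise give

$$\phi(A_B(m))\ge\mathbb E_{Q_{m'}}\phi(A_{B'}(m))-2\kappa\,h(Q_m,Q_{m'}).$$

Add these inequalities and average over independent $m,m'\sim\pi$. The average of $h(Q_m,Q_{m'})$ is $I_t(q,\pi)$. The law $Q_{m'}$ does not depend on $m$, and every realization of $B'$ satisfies

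$$\sum_m\pi(m)\big[\phi(A_{B'}(m))+\phi(C_{B'}(m))\big]\ge\Psi_{t+1}(\pi).$$

Hence

$$\Psi_t(\pi)+\varepsilon\ge\tfrac14c_t(q,\pi)+\Psi_{t+1}(\pi)-4\kappa I_t(q,\pi).$$

Multiply by $4$ and note that $16\kappa=\lambda/8$. The objective in (3) is no larger at $q_t$ than at $q$. Letting $\varepsilon\to0$ finishes the proof. ∎

Write $U=U(S)$ and $\lambda^*=512\,U/S$.

**Lemma 6** (Probability of a reset). *If $\lambda\ge\lambda^*$, the phase triggers a reset with probability at most $1/6$.*

*Proof.* Partition the stream backwards, starting with $e=T$. Find the largest $t\le e$ with $v([t,e])>\kappa/4$, and *mark* frame $t$. The interval $[t+1,e]$ is calm or empty. Repeat with $e=t-1$. When no such $t$ exists, the remaining interval is calm or empty.

The marked frames correspond to disjoint intervals, each of value greater than $\kappa/4\ge U/S$. There are therefore at most $S-1$ marked frames and at most $S$ calm intervals.

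Let $t$ be a frame of the phase in a calm interval. Apply Lemma 3 to $u=\phi(A_B)+\phi(C_B)\in[0,2\kappa]$, for each policy $B$ on $[t+1,e]$. Taking the infimum over $B$ gives

$$\mathbb E_t\Psi_{t+1}(\pi_t^+)\le\Psi_{t+1}(\pi_t)+2\kappa\big(3D_t+\bar c_t/\lambda+1/T\big).$$

Combine this with Lemma 5 and (7). Since $8\kappa=\lambda/16$, we obtain

$$15\,\bar c_t\le7\lambda D_t+\lambda/T+64\,\mathbb E_t\big[\Psi_t(\pi_t)-\Psi_{t+1}(\pi_t^+)\big].$$

The phase meets each calm interval in consecutive regular frames. On every run, the potential differences over these frames telescope to at most $\kappa/2$, by (10). Each marked regular frame has $\bar c_t\le\lambda$. Thus

$$\mathbb E\sum_t\bar c_t\le\frac{7\lambda}{15}\,\mathbb E\sum_tD_t+\frac\lambda{15}+\frac{S\lambda}{60}+(S-1)\lambda\le\frac\lambda2\,\mathbb E\sum_tD_t+2S\lambda.$$

Lemma 2 gives $\lambda\,\mathbb E\sum_tD_t\le2L\lambda+\mathbb E\sum_t\bar c_t$. Substituting this and using $L\ge2S$,

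$$\mathbb E\sum_t\bar c_t\le2L\lambda+4S\lambda\le4L\lambda.$$

All heavy frames of the phase are marked, so their values $v_t$ sum to at most $U\le L\lambda$. The final counter of the phase therefore satisfies $\mathbb EX\le5L\lambda$. A reset requires $X>30L\lambda$, and Markov's inequality gives the claim. ∎

We now sum over the phases. If $U=0$, every $v_t$ is zero, the price stays zero, and the regret is zero. Assume $U>0$.

Let phase $i$ have price $\lambda_i$ and final counter $X_i$, with $\lambda_0=0$. A reset on frame $T$ opens an empty phase. Each frame adds at most $\max\{\lambda_i,U\}$ to the counter. Hence, at a reset,

$$2\lambda_i<\lambda_{i+1}\le2\lambda_i+\frac{\max\{\lambda_i,U\}}{15L}\le3\max\{\lambda_i,\lambda^*\}.$$

The prices below $\lambda^*$ sum to at most $2\lambda^*$. The first price at or above $\lambda^*$ is at most $3\lambda^*$. Each later price is at most three times its predecessor, and by Lemma 6 it is reached with conditional probability at most $1/6$. Therefore

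$$\mathbb E\sum_i\lambda_i\le2\lambda^*+3\lambda^*\sum_{j\ge0}(3/6)^j=8\lambda^*.$$

A heavy frame has conditional expected cost at most $v_t$. Together with Lemma 2, this bounds the expected cost of phase $i$, given its starting history, by the conditional expectation of $4L\lambda_i+2X_i$.

Finally, $X_i=15L\lambda_{i+1}$ if the phase resets, and $X_i\le30L\lambda_i$ otherwise. So $\sum_iX_i\le45L\sum_i\lambda_i$, and

$$R(T)\le94L\cdot8\lambda^*=385024\,\ln(eNT)\,U(S).$$

The remaining statements follow from Lemma 1 and the fact that an online policy is also a clairvoyant policy. ∎

*Proof of Corollary 1.* Put $\epsilon=\sigma_0/(2C_xT)$, and let $\mathcal M$ be a maximal $\epsilon$-separated subset of $\Theta$. A volume comparison gives $N\le(1+2C_\theta/\epsilon)^d$.

Map $\theta_t$ to a nearest point $m_t\in\mathcal M$ by a fixed rule. This adds no changes. It alters each cost by at most $2C_x\epsilon\le1/T$, and hence the regret by at most $1$. If $N=1$, playing optimally for that point already proves the claim.

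The Gaussian divergence in (5) is at most $(C_x\epsilon)^2/(2\sigma_0^2)\le1/T$, so the bound just proved applies. Restricting the environment to $\mathcal M$ cannot increase the minimax regret, so $V(S)\le V_\Theta(S)$. ∎

## B Proof of Theorem 2

**(a)** Let $\mathcal M=\{0,1\}^n$, with no feedback. Given $z_1,\dots,z_{t-1}$, frame $t$ offers $p\in\{0,1\}$. Decision $p$ costs $1$ if the regime begins with $z_1\cdots z_{t-1}p$, and $0$ otherwise.

Let $z_t$ be a decision that the online policy takes with probability at least $1/2$. Its regret in the constant regime $z$ is at least $n/2$.

A clairvoyant policy plays $1-z_t$, which charges each regime on at most one frame. Two changes visit at most three regimes, so $V(2)\le3$.

**(b)** Put $b=k^2$. For $1\le i\le k$, *window $i$* consists of a frame of weight $1$ followed by a frame of weight $b^{i-k}$. A *$j$-cycle* consists of windows $1,\dots,j$ followed by a frame of weight $0$. Its *score* is $b^{j-1-k}$.

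Consider a stream of cycles with total score at most $2$, padded with frames of weight $0$. Let $\mathcal F$ contain all frames of weight $0$ and, in each $j$-cycle, the second frames of windows $1,\dots,j-1$. Its weight is at most twice the total score, and its gap is at most $2$. By (1), $V(2)\le10$.

We build such a stream by running the online policy in a slow network. While the total score is below $1$, consider appending a $k$-cycle. Let $a_j$ be the probability that the policy would offload during its window $j$.

- If every $a_j<1/(2k)$, append this cycle and stop. Let the network turn fast at the start of the cycle. Until it offloads, the policy behaves as in a slow network. With probability at least $1/2$ it stays local through all $k$ windows, so its regret is at least $k/2$.
- Otherwise, append a $j$-cycle with $a_j\ge1/(2k)$. Shortening the cycle does not alter $a_j$, because the policy is online. In the slow network, this cycle has expected cost at least $b^{j-k}/(2k)$, which is $k/2$ times its score.

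If the first case never occurs, the score reaches $1$, and the regret is again at least $k/2$. Each cycle has score between $b^{-k}$ and $1/b$. The total score is thus at most $2$, and the length is at most $(2k+1)b^k$.

**(c)** The first frame offers to reveal the regime at cost $1$, and declining is free. If all later costs are zero, the benchmark is zero. A policy with finite $\rho$ must therefore decline with probability one.

For $S=0$, take two regimes. Let the second frame demand a guess, with penalty $W$ for an error. The online policy pays at least $W/2$ in some regime, while $V(0)\le1$. Since $W$ is arbitrary, no finite ratio is possible.

For $S=1$, take regimes $1,\dots,2k$ and $*$. Each later frame offers these decisions:

- *Test* any regime $j$. This reveals whether $m=j$, and costs $1$ if $m\ne j$.
- *Idle*. This reveals nothing, and costs $1$ if $m=*$.

All other costs are zero. A clairvoyant policy buys the initial regime and tests it until the answer is no. It then tests $*$. Afterwards it keeps testing $*$ if that answer was yes, and idles otherwise. Thus $V(1)\le3$.

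Simulate the online policy with every test answered no. There are two cases.

- With probability at least $1/2$, it makes at least $k$ tests. Choose a constant regime uniformly from $1,\dots,2k$. The first $k$ tests miss it with conditional probability at least $1/2$, so the regret is at least $k/4$.
- With probability greater than $1/2$, it makes fewer than $k$ tests. Divide the later frames into $2k$ blocks of length $k$. Start in a uniform regime $i\le2k$, and change to $*$ at the start of an independent uniform block. With conditional probability at least $1/4$, the simulation never tests $i$ and makes no test in that block. The real run then agrees with the simulation through the block and pays $k$. The regret is at least $k/8$.

**(d)** Let the regimes be the points of the plane $\mathbb F_r^2$. Its lines fall into $r+1$ directions. Use $(r-1)/2$ pairs of frames, and assign two previously unused directions to each pair.

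In the first frame of a pair, the learner selects a line in either direction and learns, for free, whether it contains the regime. The second frame specifies one of the two directions. The learner selects a line in that direction, pays $1$ if it contains the regime, and receives no feedback.

A clairvoyant policy draws two distinct uniform lines in the direction that will be specified. It tests the first, then plays the first if the answer is no and the second otherwise. It can pay only if the regime changes between the two frames. Against an oblivious environment, it then pays with probability at most $2/r$. Its regret with two changes is at most $4/r$.

For the online policy, choose the specified directions by independent fair coins, and choose a constant uniform regime. Simulate the policy with every answer no. In each pair, with probability $1/2$, the played line is parallel to none of the lines tested so far. It then contains at least $r/2$ points on no tested line. In each of those regimes, the real run agrees with the simulation and pays $1$. The average regret is at least

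$$\frac{r-1}2\cdot\frac12\cdot\frac{r/2}{r^2}\ge\frac1{12}.$$

Some fixed stream and regime attain at least this average, so $\rho\ge r/48$.

**(e)** Take regimes $0$ and $1$. Odd frames reveal the regime for free. Even frames give no feedback, and offer either a guess, costing $1$ if wrong, or a hedge, costing $n^{-1/2}$.

Guessing the last revealed regime shows that $V(2)\le2$. Always hedging shows that $V(T)\le\sqrt n$.

In the constant regime $0$, a policy that is $\rho$-competitive for $S=2$ departs from guessing $0$ at most $2\rho\sqrt n$ times in expectation. It receives the same feedback if the regime is $0$ on odd frames and $1$ on even frames. Competitiveness for $S=T$ therefore requires $n-2\rho\sqrt n\le\rho\sqrt n$, that is, $\rho\ge\sqrt n/3$. ∎
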